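\documentclass[12pt,oneside]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\gge}{\succcurlyeq}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the price of Gaussian information for symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare Gaussian and optimal information for the recovery of vectors when the input class and the error are described by norms that are invariant under permutations and sign changes. For all such problems, in every dimension, $n^2$ Gaussian measurements are as good as $n$ optimal ones up to an absolute constant, and $o(n^2)$ are not. More precisely, the largest possible loss with $k\ge n$ Gaussian measurements is of exact order $\max\{1,(n^2/k)^{1/4}\}$. If the symmetry group is only assumed to be irreducible, exponentially many Gaussian measurements can be necessary.
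\end{abstract}

\maketitle

\section{Introduction}

Hinrichs, Krieg, Novak, Prochno and Ullrich \cite{HKNPU} discuss two recovery problems for which Gaussian measurements behave very differently. For the unit ball of $\ell_1^m$ they are optimal up to a constant. For an ellipsoid they can be useless. The bad ellipsoids have a few important directions, which a random measurement cannot know about, whereas the $\ell_1$-ball treats all coordinates alike. This suggests the following question:
\begin{center}
How much can Gaussian information lose if the problem is symmetric?
\end{center}
One might expect a constant, or at worst a logarithm. We will see that the loss can be polynomial, that it is nevertheless bounded independently of the dimension, and that its order can be determined exactly.

We first fix the setting. Let $X$ and $Y$ denote $\R^m$ equipped with two norms. We want to recover vectors from the unit ball of $X$, with the error measured in $Y$. The radius of a linear information mapping $N\colon\R^m\to\R^n$ and its radius at zero are
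\[
 r(N)=\inf_{\varphi\colon\R^n\to\R^m}\ \sup_{\norm{x}_X\le1}\norm{x-\varphi(Nx)}_Y,
 \qquad
 r(N,0)=\sup_{\norm{x}_X\le 1,\ Nx=0}\norm{x}_Y .
\]
They satisfy $r(N,0)\le r(N)\le 2r(N,0)$. We write $r(N_n^*)=\inf_N r(N)$ for the radius of optimal information and $c_n=\min_N r(N,0)$ for the Gelfand number, so that $c_n\le r(N_n^*)\le 2c_n$. Gaussian information $G_k$ is given by a $k\times m$ matrix with independent standard normal entries.

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For $k\ge n$ we study the \emph{price of Gaussian information}
\[
 \Delta(n,k)=\sup_{m\ge 2n}\ \sup_{X,Y\text{ symmetric}}\ \frac{\E[r(G_k)]}{r(N_n^*)} .
\]
Our main result, Theorem~\ref{thm:main}, is that
\[
 \Delta(n,k)\asymp\max\big\{1,(n^2/k)^{1/4}\big\}.
\]
Throughout, $a\lle b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lle b\lle a$. Two cases deserve to be singled out.
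\begin{itemize}
\item With the same number of measurements, Gaussian information loses at most a factor of order $n^{1/4}$, and this loss occurs.
\item To match $n$ optimal measurements up to a constant, $n^2$ Gaussian measurements always suffice, and no smaller order does.
\end{itemize}
The threshold $n^2$ and the exponent $1/4$ remain sharp if the error is Euclidean (Theorem~\ref{thm:euclid}). The mere absence of preferred directions is much less helpful: for Euclidean error and input classes with an irreducible symmetry group, the threshold is exponential in $n$ (Theorem~\ref{thm:irr}).

Let us relate this to earlier work. For general convex bodies and Euclidean error, one small section forces random sections of larger codimension to be small, see \cite{LT,GMT,Ve,LPT}. These comparisons lose a factor that grows with the dimension, of order $\sqrt{m/k}$ for $k\ge Cn$. Such a dependence cannot be avoided in general. For an ellipsoid with semi-axes $1,\eps,\dots,\eps$, a single measurement gives the radius $\eps$, while the radius of $G_k$ stays of order one as $m\to\infty$. Ellipsoids and $\ell_p$-ellipsoids are studied in \cite{HKNPU2,HPS} and, most recently, by Gu\'edon, Litvak, Tatarko and Vritsiou \cite{GLTV}; see also the survey \cite{SU}.

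For symmetric norms, random subspaces have been the standard source of upper bounds since the work of Kashin, Garnaev and Gluskin \cite{Ka,GG,Gl83} on $\ell_p$-balls. Gelfand numbers for further classes, such as Lorentz and Orlicz spaces or intersections of $\ell_p$-balls, are estimated in \cite{HM,Va}. We are not aware of an earlier dimension-free comparison of random and optimal information for all symmetric norms.

\section{Gaussian information for symmetric norms}

We denote by $x^*$ the non-increasing rearrangement of $(|x_j|)_{j\le m}$ and put
\[
 \norm{x}_{(u)}=x_1^*+\dots+x_u^*,\qquad x_{[u]}=(x_1,\dots,x_u,0,\dots,0),
\]
with $\norm{x}_{(0)}=0$. As a function of $u\ge1$, the quantity $\norm{x}_{(u)}$ is non-decreasing and $\norm{x}_{(u)}/u$ is non-increasing. A symmetric norm is monotone in the moduli of the coordinates, and its dual is symmetric. By Ky Fan's dominance principle \cite[Chapter~IV]{Bh}, every symmetric norm satisfies
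\begin{equation}\label{eq:fan}
 \norm{v}_X\le\norm{x}_X\cdot\max_{1\le u\le m}\frac{\norm{v}_{(u)}}{\norm{x}_{(u)}}
 \qquad\text{for } x\neq0.
\end{equation}

We use two classical facts about Gaussian kernels, both for $1\le k<m$. The theorem of Kashin, Garnaev and Gluskin, in the form stated in \cite[Section~3.1]{HKNPU}, gives
\begin{equation}\label{eq:KGG}
 \E\Big[\sup_{0\ne x\in\ker G_k}\frac{\norm{x}_2}{\norm{x}_1}\Big]\lle\sqrt{\frac{\log(1+m/k)}{k}} .
\end{equation}
The low $M^*$-estimate \cite{PT,Go} states that, for a convex body $K=-K\subset\R^m$ and a standard Gaussian vector $g$,
\begin{equation}\label{eq:lowM}
 \sup_{x\in K\cap\ker G_k}\norm{x}_2\le\frac{C}{\sqrt k}\,\E\Big[\sup_{x\in K}\ip{x}{g}\Big]
\end{equation}
with probability at least $1-Ce^{-ck}$, where $c,C>0$ are absolute constants.

\subsection{Recovery in an arbitrary symmetric norm}

For the rest of this section let
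\[
 Q=\max\big\{1,(n^2/k)^{1/4}\big\}.
\]
Note that $Q\le n^{1/4}\le k^{1/4}$ for $k\ge n$.

\begin{thm}\label{thm:main}
For all $k\ge n\ge 1$ we have $\Delta(n,k)\asymp Q$. In particular,
\[
 \E[r(G_{n^2})]\lle r(N_n^*)
\]
for all $n$ and $m$ and all symmetric norms $X$ and $Y$ on $\R^m$.
\end{thm}

The upper bound uses only one property of the Gaussian kernel. It is expressed through the Lorentz norm
\[
 W(x)=\sum_{j=1}^m w_jx_j^*,\qquad w_j=\sqrt{\log(em/j)} .
\]
Such weights, and the width estimate in the next proof, are familiar from the analysis of the Slope estimator, see \cite{BLT}.

\begin{lemma}\label{lem:W}
For $k<m$, the random variable $\kappa(G_k)=\sup\{\sqrt k\,\norm{x}_2/W(x): 0\neq x\in\ker G_k\}$ satisfies $\E[\kappa(G_k)]\lle1$.
\end{lemma}

\begin{proof}
Let $S=\frac1m\sum_j\exp(g_j^2/4)$. Then $S\ge1$ and $\E[S]=\sqrt2$. From $j\exp((g_j^*)^2/4)\le mS$ we obtain $(g_j^*)^2\le4\log(mS/j)\le4Sw_j^2$. Hence
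\[
 \E\Big[\sup_{W(x)\le1}\ip xg\Big]\le\E\big[2\sqrt S\big]\le3 .
\]
By \eqref{eq:lowM}, $\kappa(G_k)\le3C$ outside an event of probability at most $Ce^{-ck}$. On that event we use $\kappa(G_k)\le\sqrt k$, which follows from $W(x)\ge\norm x_2$.
\end{proof}

The main work lies in the following deterministic statement, which is proved in Section~\ref{sec:fool}.

\begin{prop}\label{prop:key}
Let $m\ge2n$, $n\le k\le\min\{n^2,m\}$ and $\kappa\ge1$. If $x\in\R^m$ satisfies $\sqrt k\,\norm{x}_2\le\kappa W(x)$, then
\[
 \norm{x}_Y\lle\kappa\,Q\,c_n\norm{x}_X
\]
for all symmetric norms $X$ and $Y$.
\end{prop}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Additional measurements do not increase the radius, so we may assume $k\le n^2$. If $k\ge m$, then $r(G_k)=0$ almost surely. Otherwise, we apply Proposition~\ref{prop:key} to all $x\in\ker G_k$ and get
\begin{equation}\label{eq:universal}
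 r(G_k)\le2r(G_k,0)\lle\big(1+\kappa(G_k)\big)\,Q\,r(N_n^*).
\end{equation}
Now take expectations and use Lemma~\ref{lem:W}. The last claim of the theorem also holds for $m<2n$, because then $n^2\ge m$.
\end{proof}

\begin{rem}
The random factor in \eqref{eq:universal} does not depend on $X$ and $Y$. A single typical realization of $G_{n^2}$ therefore competes, for all pairs of symmetric norms at once, with $n$ measurements that are tailored to the pair.
\end{rem}

\subsection{Fooling vectors for arbitrary information}\label{sec:fool}

Given $x$ and an arbitrary matrix $N$ with $n$ rows, we look for a vector in $\ker N$ that is about as large as $x$ in $Y$ and not much larger in $X$. We use three constructions. The first is the extreme point argument behind the results of Pietsch and Stesin, see \cite[Chapter~VI]{Pi}.

\begin{lemma}\label{lem:tail}
If $n<m$ and $x=x^*$, then $\norm{x-x_{[n]}}_Y\le c_n\norm{x}_X$.
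\end{lemma}

\begin{proof}
Let $z$ be an extreme point of $\{z\in\ker N:|z_j|\le x_j\text{ for all }j\}$. Any $n+1$ coordinates support a nonzero element of $\ker N$. Hence $|z_j|<x_j$ for at most $n$ indices, and so $z_j^*\ge x_{j+n}$ for $j\le m-n$. This gives $\norm{x-x_{[n]}}_Y\le\norm z_Y\le r(N,0)\norm x_X$.
\end{proof}

The second construction refines Gluskin's averaging over signs \cite{Gl81}. Before averaging, we rescale the columns of $N$ so that all diagonal entries of the associated projection are small. Such a rescaling appears in \cite{CLMMPS}. We obtain it from a variational argument in the style of \cite{Barthe}.

\begin{lemma}\label{lem:proj}
Let $m\ge2n$, $x\ne0$ and
\[
 A(x)=\max_{1\le u\le m}\sqrt u\,\min\Big\{1,\frac{\norm x_2}{\norm x_{(u)}}\Big\}.
\]
Then
\[
 \norm x_Y\lle\Big(1+\sqrt{\frac nm}\,\big(A(x)+\sqrt{\log m}\,\big)\Big)\,c_n\norm x_X .
\]
\end{lemma}

\begin{proof}
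By compactness, $r(N,0)$ is upper semicontinuous in $N$. Thus $c_n$ is the infimum of $r(N,0)$ over the dense set of matrices whose $n\times n$ minors are all nonzero. Fix such an $N$, with columns $a_1,\dots,a_m$, and let $\alpha=3n/(2m)\le3/4$. Consider
\[
 f(\theta)=\log\det\Big(\sum_{j=1}^m e^{\theta_j}a_ja_j^{\top}\Big)-\alpha\sum_{j=1}^m\theta_j,
 \qquad\theta\in(-\infty,0]^m .
\]
In the Cauchy--Binet expansion of the determinant, keep only the term that belongs to the $n$ largest $\theta_j$. This shows $f(\theta)\ge(\alpha-n/m)\norm\theta_1-C_N$, so $f$ has a minimizer $\theta$.

Let $D=\operatorname{diag}(e^{\theta_j/2})$ and let $P$ be the orthogonal projection onto the row space of $ND$. Then $\partial_jf(\theta)=P_{jj}-\alpha$. By minimality,
\[
 \norm{Pe_j}_2^2=P_{jj}\le\alpha\qquad\text{for all }j,
\]
with equality if $\theta_j<0$. As $P$ has trace $n$, at most $n/\alpha=2m/3$ of the $\theta_j$ are negative.

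Let $y$ be a vector that carries the entries $x_1^*,\dots,x^*_{\lceil m/3\rceil}$ on coordinates with $\theta_j=0$ and vanishes elsewhere. Then $\norm x_Y\le3\norm y_Y$. For independent random signs $\eps_j$, write $\eps y=(\eps_jy_j)_j$ and put
\[
 v=P(\eps y),\qquad z=\eps y-Dv .
\]
Since $D(\eps y)=\eps y$ and $NDP=ND$, we have $Nz=0$. Choose $h\ge0$ with $\norm h_{Y^*}=1$ and $\ip yh=\norm y_Y$. Then
\begin{equation}\label{eq:Ylow}
 \E\norm z_Y\ge\E\ip z{\eps h}=\sum_jy_jh_j(1-D_{jj}P_{jj})\ge\frac{\norm y_Y}4\ge\frac{\norm x_Y}{12}.
\end{equation}

On the other hand, $\norm z_X\le\norm x_X+\norm v_X$. We estimate $\norm v_{(u)}$ in two ways. First, $\E\norm v_2^2\le\alpha\norm x_2^2$, so
\[
 \norm v_{(u)}\le\sqrt u\,\norm v_2=\xi\sqrt{\alpha u}\,\norm x_2
\]
with a random variable $\xi$ that does not depend on $u$ and has $\E[\xi]\le1$.

Second, split $y=y'+y''$, where $y'$ contains the $u$ largest entries. The triangle inequality gives $\norm{P(\eps y')}_2\le\sqrt\alpha\,\norm x_{(u)}$. Each coordinate of $P(\eps y'')$ is a Rademacher sum with variance at most $\alpha\norm{y''}_\infty^2\le\alpha(\norm x_{(u)}/u)^2$. As $u$ varies, there are $m^2$ such sums. By the subgaussian maximal inequality, there is a random variable $\eta$ with $\E[\eta]\le\sqrt{2\log(2m^2)}$ such that
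\[
 \norm v_{(u)}\le\sqrt u\,\norm{P(\eps y')}_2+u\norm{P(\eps y'')}_\infty\le\sqrt\alpha\,(\sqrt u+\eta)\norm x_{(u)}
 \qquad\text{for all }u.
\]
Together, the two estimates give $\norm v_{(u)}\le\sqrt\alpha\,\big(\eta+(1+\xi)A(x)\big)\norm x_{(u)}$ for all $u$. The lemma now follows from \eqref{eq:fan}, \eqref{eq:Ylow} and $\norm z_Y\le r(N,0)\norm z_X$.
\end{proof}

Lemma~\ref{lem:proj} will suffice if $m<e^{\sqrt k}$. In larger dimensions we replace second moments by higher ones. The underlying idea, to count the dimension of a space of $p$-th powers, is taken from Barvinok \cite{Ba} and Alon \cite{Al}. We formulate it for a general group, since it is needed again in Section~\ref{sec:irr}. For integers $1\le p\le n$ let
\[
 d_p=\binom{n+p-1}{p},\qquad\text{so that}\qquad d_p^{1/(2p)}\le\sqrt{2en/p}\le3\sqrt{n/p}.
\]

\begin{lemma}\label{lem:orbit}
Let $\Gamma$ be a closed subgroup of $O(m)$ and let $\gamma$ be Haar distributed on $\Gamma$. For every $N\in\R^{n\times m}$ and $y\in\R^m$ there are $\gamma_0\in\Gamma$ and $v\in\R^m$ such that $\gamma_0y-v\in\ker N$ and
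\[
 |\ip zv|\le\big(d_p\,\E\big[\ip z{\gamma y}^{2p}\big]\big)^{1/(2p)}\qquad\text{for all }z\in\R^m .
\]
\end{lemma}

\begin{proof}
Let $V$ be the row space of $N$. For $z\in V$, the function $\gamma\mapsto\ip z{\gamma y}^p$ is a homogeneous polynomial of degree $p$ in the $n$ entries of $N\gamma y$. These functions therefore span a space of continuous functions on $\Gamma$ of dimension at most $d_p$. If $(\phi_i)$ is an $L_2$-orthonormal basis of this space, then $\E[\sum_i\phi_i(\gamma)^2]\le d_p$. So $\sum_i\phi_i(\gamma_0)^2\le d_p$ for some $\gamma_0$. The Cauchy--Schwarz inequality yields
\[
 \ip z{\gamma_0y}^{2p}\le d_p\,\E\big[\ip z{\gamma y}^{2p}\big]\qquad\text{for all }z\in V.
\]
The $2p$-th root of the right-hand side is a seminorm on $\R^m$. By the Hahn--Banach theorem, the functional $\ip\cdot{\gamma_0y}$ on $V$ has an extension $\ip\cdot v$ to $\R^m$ that is dominated by this seminorm. Finally, $\gamma_0y-v\in V^\perp=\ker N$.
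\end{proof}

For signed permutations and sparse vectors this takes the following form. We put
\[
 \beta_p(u)=3\sqrt{\frac np}\,\Big(\frac{2nu}m\Big)^{1/(2p)} .
\]

\begin{lemma}\label{lem:sparse}
Let $1\le p\le n$ and $4^pn^2\le m$. Let $y=y^*$ satisfy $y_{n+1}=0$ and $y_1=\dots=y_b$ for an integer $b$ with $2\beta_p(n)\le b\le n$. Then there is $v\in\R^m$ such that
\begin{enumerate}
\item[(a)] $\norm v_{(u)}\le3\sqrt{n/p}\,\norm y_{(u)}$ for all $u$,
\item[(b)] $\norm v_{(u)}\le\beta_p(u)\,y_1$ whenever $4^pnu\le m$,
\item[(c)] $\norm y_Y\le2c_n(\norm y_X+\norm v_X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:orbit} to the group of signed permutations and a matrix $N$ with $r(N,0)=c_n$. We have $\norm v_{(u)}=\ip zv$ for some $z\in\{0,\pm1\}^m$ with $u$ nonzero entries. Since $|\ip z{\gamma y}|\le\norm y_{(u)}$, we get (a).

Moreover, $|\ip z{\gamma y}|\le y_1Z$, where $Z$ counts how many of the first $n$ coordinates are sent by $\gamma$ into the support of $z$. With $\vartheta=nu/m$, we have $\PP[Z\ge j]\le\binom nj(u/m)^j\le\vartheta^j/j!$. If $4^p\vartheta\le1$, then $j\le2^{j-1}$ gives
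\[
 \E[Z^{2p}]\le\sum_{j\ge1}\frac{4^{p(j-1)}\vartheta^j}{j!}\le2\vartheta .
\]
This proves (b).

For (c), take $h$ with $\norm h_{Y^*}\le1$ and $\ip yh=\norm y_Y$. Both properties are preserved if we replace $h$ by $h^*$, delete its entries beyond the $n$-th, and average its first $b$ entries. After these changes, $by_1\norm h_\infty\le\norm y_Y$. By (b), we have $\norm v_{(n)}\le by_1/2$. Therefore
\[
 \norm{\gamma_0y-v}_Y\ge\ip{\gamma_0y-v}{\gamma_0h}\ge\norm y_Y-\norm h_\infty\norm v_{(n)}\ge\tfrac12\norm y_Y .
\]
Since $\gamma_0y-v\in\ker N$, this implies (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $x=x^*\ne0$ and note that $Q=\sqrt n\,k^{-1/4}$. Since $A(x)\le\sqrt m$, Lemma~\ref{lem:proj} always gives $\norm x_Y\lle\sqrt n\,c_n\norm x_X$. We may thus assume that $n$, and hence $k$, exceeds a large absolute constant. Put
\[
 s=\lfloor me^{-\sqrt k}\rfloor,\qquad t=\lceil mk^{-1/4}\rceil .
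\]
For $j>s$ we have $w_j\le\sqrt2\,k^{1/4}$. Moreover, $\sum_jw_j^2\le2m$, which gives $\sum_{j>t}w_jx_j\le\sqrt2\,mx_t\le\sqrt2\,k^{1/4}\norm x_{(t)}$. Consequently,
\begin{equation}\label{eq:split}
 W(x)\le\sqrt{\log(em)}\,\norm x_{(s)}+3k^{1/4}\norm x_{(t)} .
\end{equation}

\smallskip\noindent\textbf{Step 1.}
Suppose that $W(x)\le6k^{1/4}\norm x_{(t)}$. Then $\norm x_2\le6\kappa k^{-1/4}\norm x_{(t)}$, and so
\[
 \frac{\norm x_2}{\norm x_{(u)}}\le6\kappa k^{-1/4}\quad\text{for }u\ge t,
 \qquad
 \frac{\norm x_2}{\norm x_{(u)}}\le6\kappa k^{-1/4}\,\frac tu\le\frac{12\kappa m}{u\sqrt k}\quad\text{for }u<t .
\]
Using $\min\{1,a\}\le\sqrt a$ in the second range, we find $A(x)\le6\kappa\sqrt m\,k^{-1/4}$. Also $\sqrt{\log m}\lle m^{1/4}\le\sqrt m\,k^{-1/4}$, because $k\le m$. The claim follows from Lemma~\ref{lem:proj}.

\smallskip\noindent\textbf{Step 2.}
From now on let $W(x)>6k^{1/4}\norm x_{(t)}$. Then \eqref{eq:split} forces $s\ge1$, that is, $m\ge e^{\sqrt k}$, and
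\begin{equation}\label{eq:conc}
 \norm x_2\le2\kappa\sqrt{\frac{\log(em)}k}\,\norm x_{(s)} .
\end{equation}
Since $n\le k$ and $k$ is large,
\begin{equation}\label{eq:rare}
 \frac{2nu}m\le2n^2e^{-\sqrt k}\le e^{-3\sqrt k/4}\qquad\text{for }u\le\max\{n,s\}.
\end{equation}
In particular, $4^pnu\le m$ for these $u$ and all $p\le\sqrt k/2$.

Let $p=\lfloor\sqrt k/2\rfloor\le n$, so that $3\sqrt{n/p}\le6Q$. If $m\ge n^{\sqrt k}$, then $2n^2/m\le n^{-\sqrt k/2}$ and thus $\beta_p(n)\le6Qn^{-1/2}\le1/2$. In this case Lemma~\ref{lem:sparse} applies to $y=x_{[n]}$ with $b=1$. Parts (a) and (c), together with \eqref{eq:fan}, give $\norm{x_{[n]}}_Y\le14Qc_n\norm x_X$, and Lemma~\ref{lem:tail} completes the proof. We may therefore assume that
\begin{equation}\label{eq:logm}
 \log m\le\sqrt k\,\log n .
\end{equation}

We still have $\beta_p(n)\le6Q$. So Lemma~\ref{lem:sparse} applies with $b=\ell:=\lceil12Q\rceil\le n$ to the vector $y$ with entries $y_j=\min\{x_j,x_\ell\}$ for $j\le n$ and $y_j=0$ for $j>n$. As before, we obtain
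\begin{equation}\label{eq:middle}
 \norm{x_{[n]}-x_{[\ell]}}_Y\le\norm y_Y\le14Qc_n\norm x_X .
\end{equation}

\smallskip\noindent\textbf{Step 3.}
It remains to treat the $\ell$ largest entries. Here we use the smaller exponent $p'=\lfloor\sqrt k/(4\log n)\rfloor\ge1$. By \eqref{eq:rare},
\[
 \beta_{p'}(u)\le3\sqrt n\cdot n^{-3/2}\le\tfrac12\qquad\text{for }u\le\max\{n,s\}.
\]
Hence Lemma~\ref{lem:sparse} applies to $x_{[\ell]}$ with exponent $p'$ and $b=1$. Let $v$ be the resulting vector. For $u\le s$, part (b) gives $\norm v_{(u)}\le x_1\le\norm x_{(u)}$. For $u>s$, part (a) and \eqref{eq:conc} give
\[
 \norm v_{(u)}\le3\sqrt{n/p'}\,\sqrt\ell\,\norm x_2
 \lle\kappa Q\,\sqrt{\frac{\ell\,\log n\,\log(em)}k}\;\norm x_{(u)} .
\]
By \eqref{eq:logm} and $\ell\lle k^{1/4}$, the fraction under the root is $\lle k^{-1/4}\log^2k\lle1$. Now \eqref{eq:fan} yields $\norm v_X\lle\kappa Q\norm x_X$, and part (c) yields $\norm{x_{[\ell]}}_Y\lle\kappa Qc_n\norm x_X$. Adding \eqref{eq:middle} and the estimate of Lemma~\ref{lem:tail} proves the proposition.
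\end{proof}

\subsection{Recovery from line sums}\label{sec:lines}

The lower bound is attained for $\norm\cdot_X=\norm\cdot_{(u)}$. The unit ball of this norm contains both single spikes and flat vectors of height $1/u$. Gaussian information confuses the two, because each measurement picks up all the small entries. This is the dual form of Kashin's theorem.

\begin{lemma}\label{lem:useless}
There is an absolute constant $C_0$ such that the following holds for $k\le m/2$ and every Euclidean unit vector $y$. With probability at least $1/2$, there is $v\in\R^m$ with
\[
 y-v\in\ker G_k\qquad\text{and}\qquad\norm v_\infty\le C_0\sqrt k/m .
\]
In particular, if $\norm\cdot_X=\norm\cdot_{(u)}$ with $4C_0\le u\le2m/\sqrt k$, and $Y$ is $\ell_\infty^m$ or $\ell_2^m$, then $\E[r(G_k)]\gge1$.
\end{lemma}

\begin{proof}
The row space $V$ of $G_k$ has the same distribution as $\ker G_{m-k}$, and the orthogonal projection $P$ onto $V$ satisfies $\E\norm{Py}_2^2=k/m$. By \eqref{eq:KGG} and Markov's inequality, with probability at least $1/2$,
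\[
 |\ip zy|\le\norm z_2\norm{Py}_2\le C_0\frac{\sqrt k}m\norm z_1\qquad\text{for all }z\in V.
\]
The Hahn--Banach theorem provides $v$. For the second claim take $y=e_1$. Then $\norm v_\infty\le2C_0/u\le1/2$, so $\norm{e_1-v}_Y\ge1/2$ and $\norm{e_1-v}_{(u)}\le1+2C_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The choice $X=Y=\ell_2^m$ with large $m$ shows that $\Delta(n,k)\ge1$. So we may assume that $Q$, and hence $n\ge Q^4$, is large. Let $L=\lfloor Q\rfloor$ and choose a prime $q$ with $n/(2L)\le q\le n/L$. Then $L\le q$. We put
\[
 m=q^2,\qquad u=Lq,\qquad\norm\cdot_X=\norm\cdot_{(u)},\qquad Y=\ell_\infty^m .
\]
We have $m\ge n^2/(4Q^2)=kQ^2/4\ge2k\ge2n$. Moreover, $u\ge n/2$ and $u\sqrt k/m\le2L^2\sqrt k/n\le2$. Lemma~\ref{lem:useless} gives $\E[r(G_k)]\gge1$.

Now identify the coordinates with the points of the plane $\mathbb F_q^2$ and fix $L$ directions. Let $N$ consist of the sums over all lines with one of these directions. These are $Lq\le n$ measurements. Let $x\in\ker N$ and let $j$ be a point. The $L$ lines through $j$ meet only in $j$. Adding their sums shows that $-Lx_j$ is the sum of $L(q-1)\le u$ distinct entries of $x$. Thus
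\begin{equation}\label{eq:lines}
 \norm x_\infty\le\frac1L\norm x_{(u)}\qquad\text{for all }x\in\ker N,
\end{equation}
and $r(N_n^*)\le2/L\lle1/Q$.
\end{proof}

\begin{rem}
Incidence matrices over finite fields are a well-known tool in sparse recovery and sketching, see \cite{DV,NNW}, where they serve as explicit substitutes for random matrices. What matters here is that their rows are sparse. This is why \eqref{eq:lines} holds with $\norm x_{(u)}$ in place of the usual $\norm x_1$, and why they beat Gaussian matrices by a power of $n$.
\end{rem}

\subsection{Recovery in the Euclidean norm}

In both recovery problems of \cite{HKNPU} the error is Euclidean, so that $r(G_k,0)$ is the circumradius of a random section. Let $\Delta_2(n,k)$ be defined like $\Delta(n,k)$, but with $Y=\ell_2^m$ fixed.

\begin{thm}\label{thm:euclid}
For all $k\ge n\ge1$,
\[
 \max\Big\{\sqrt Q,\ \frac Q{\log(2n)}\Big\}\lle\Delta_2(n,k)\lle Q .
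\]
In particular, for a sequence $k_n\ge n$, the numbers $\Delta_2(n,k_n)$ are bounded if and only if $\inf_nk_n/n^2>0$.
\end{thm}

For the second lower bound we impose Kashin-type conditions on subsets of the coordinates at many scales. A related device, based on expanders, is used in \cite{GLR}. In our situation dyadic blocks and a Calder\'on--Zygmund decomposition are enough.

\begin{proof}
The upper bound is contained in Theorem~\ref{thm:main}. For the lower bounds we may again assume that $Q$ is large. In the example of Section~\ref{sec:lines}, inequality \eqref{eq:lines} gives
\[
 \norm x_2^2\le\norm x_\infty\norm x_{(u)}+m\Big(\frac{\norm x_{(u)}}u\Big)^2\le\Big(\frac1L+\frac1{L^2}\Big)\norm x_{(u)}^2
 \qquad\text{for }x\in\ker N.
\]
Together with Lemma~\ref{lem:useless}, this shows $\Delta_2(n,k)\gge\sqrt Q$.

Next, let $m=2^J$ with $n\sqrt k\le m<2n\sqrt k$, let $u=\lceil m/\sqrt k\rceil\ge n$, and let $\norm\cdot_X=\norm\cdot_{(u)}$. Since $m\ge kQ^2\ge2k$, Lemma~\ref{lem:useless} gives $\E[r(G_k)]\gge1$.

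Put $\rho=n/(m(J+1))$. On each dyadic block $I\subset\{1,\dots,m\}$ we impose $\lfloor\rho|I|\rfloor$ linear conditions on the restriction $x_I$, chosen so that they imply
\begin{equation}\label{eq:block}
 \norm{x_I}_2^2\lle\frac{\log m}{\rho|I|}\,\norm{x_I}_1^2 .
\end{equation}
This is possible by \eqref{eq:KGG} if $\rho|I|\ge1$, and \eqref{eq:block} is trivial otherwise. There are $J+1$ block lengths, so we use at most $n$ conditions in total.

Let $x$ satisfy all these conditions and $\norm x_{(u)}=1$. The mean of $|x|$ over any set of at least $u$ coordinates is at most $1/u$. Let $\Omega$ be the union of the maximal dyadic blocks $I$ on which the mean of $|x|$ exceeds $2/u$. These blocks are disjoint and differ from $\{1,\dots,m\}$, so maximality gives $\norm{x_I}_1\le4|I|/u$. Moreover, $|\Omega|<u$, and hence $\norm{x_\Omega}_1\le1$. Outside $\Omega$ we have $|x_j|\le2/u$. Summing \eqref{eq:block} over the maximal blocks, we arrive at
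\[
 \norm x_2^2\lle\frac{\log m}{\rho u}+\frac m{u^2}\lle\frac{\sqrt k\,\log^2m}n+\frac km\lle\frac{\log^2n}{Q^2}.
\]
Thus $r(N_n^*)\lle(\log n)/Q$, which completes the proof.
\end{proof}

\section{Gaussian information for irreducible symmetry groups}\label{sec:irr}

A weaker way to say that an input class has no preferred directions is to ask that its symmetries leave no proper nonzero subspace invariant. Let $\Delta_{\rm irr}(n,k)$ be defined like $\Delta_2(n,k)$, but with the supremum over all norms $X$ that are invariant under some closed subgroup of $O(m)$ acting irreducibly on $\R^m$. There is still a dimension-free bound, but it decreases only logarithmically in $k$.

\begin{thm}\label{thm:irr}
Let $k\ge n\ge1$ and $\lambda=2+n/\log(2k)$. Then
\[
 \frac{\sqrt\lambda}{\log\lambda}\lle\Delta_{\rm irr}(n,k)\lle\sqrt{\lambda\log\lambda}.
\]
In particular, for a sequence $k_n\ge n$, the numbers $\Delta_{\rm irr}(n,k_n)$ are bounded if and only if $\inf_n\log(2k_n)/n>0$.
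\end{thm}

For the lower bound, we identify $\R^m$ for $m=2^d$ with the functions on $\{-1,1\}^d$. We write $L_2$ for the norm with respect to the uniform probability measure, and $\widehat f$ for the vector of Walsh coefficients. By the theorem of Haviv and Regev \cite{HR}, for all sufficiently large $s\le m$ there are $n'\lle s\log^2s\,\log m$ points $t_1,\dots,t_{n'}$ such that
\begin{equation}\label{eq:rip}
 \tfrac12\norm f_{L_2}\le|f|_{n'}:=\Big(\frac1{n'}\sum_{i=1}^{n'}f(t_i)^2\Big)^{1/2}\le2\norm f_{L_2}
\end{equation}
for all $f$ with at most $s$ nonzero Walsh coefficients. We use \eqref{eq:rip} in the way that is customary in nonlinear sampling recovery, see \cite{JUV}.

\begin{proof}
We begin with the upper bound, for which we may assume $m>k$. Let $R=\max_{\norm x_X\le1}\norm x_2$, so that $r(G_k)\le R$. Choose $y$ with $\norm y_2=1$ and $\norm y_X=1/R$. The symmetric matrix $\E[\gamma y(\gamma y)^\top]$ has trace one and commutes with the group, so it is $1/m$ times the identity. Hence $\E[\ip z{\gamma y}^{2p}]\le1/m$ for all Euclidean unit vectors $z$.

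The vector $v$ from Lemma~\ref{lem:orbit} therefore satisfies $\ip{\gamma_0y}v\le(d_p/m)^{1/(2p)}$. By duality, it also satisfies $\norm v_X\le d_p^{1/(2p)}/R$. Testing with $\gamma_0y-v\in\ker N$ gives
\begin{equation}\label{eq:irr}
 c_n\ge R\,\frac{1-(d_p/m)^{1/(2p)}}{1+d_p^{1/(2p)}} .
\end{equation}
For $p=1$ we have $d_1=n\le m/2$ and obtain $R\lle\sqrt n\,c_n$. Now let $p=\lfloor cn/(\lambda\log\lambda)\rfloor$ with a small absolute constant $c>0$. If $p=0$, then $n\lle\lambda\log\lambda$ and we are done. Otherwise,
\[
 p\log\frac{36n}p\le\frac n\lambda\cdot\frac{c\log(72\lambda^2/c)}{\log\lambda}\le\frac n{2\lambda}\le\frac{\log(2k)}2\le\log m .
\]
This implies $4^pd_p\le m$, and \eqref{eq:irr} yields $R\lle\sqrt{n/p}\;c_n\lle\sqrt{\lambda\log\lambda}\;c_n$.

We turn to the lower bound. As $\Delta_{\rm irr}(n,k)\ge1$, we may assume that $\lambda$ is large. Let $s=\lfloor c'\lambda/\log^2\lambda\rfloor$ with a small absolute constant $c'>0$, and let $m$ be the smallest power of two with $m\ge(2+C_0^2)ks$. Then $\log m\lle\log(2k)$, so $n'\le n$ if $c'$ is small enough. Let $X$ have the unit ball
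\[
 F=\big\{f_1+f_2:\ \norm{\widehat{f_1}}_1\le1,\ \norm{f_2}_\infty\le s^{-1/2}\big\}.
\]
This set is invariant under translations and under multiplication by Walsh functions. A matrix that commutes with all these multiplications is diagonal. If it also commutes with the translations, it is scalar. The group generated by these maps is thus irreducible. We measure the error in $L_2$, which is a multiple of the Euclidean norm.

Suppose that $f=f_1+f_2\in F$ vanishes at $t_1,\dots,t_{n'}$. Then $|f_1|_{n'}\le s^{-1/2}$. Write $f_1=h_0+h_1+\dots$ by grouping the Walsh coefficients, in order of decreasing modulus, into blocks of size $s$. Then $\sum_{j\ge1}\norm{h_j}_{L_2}\le s^{-1/2}$, and \eqref{eq:rip} gives
\[
 \norm{h_0}_{L_2}\le2|f_1|_{n'}+4\sum_{j\ge1}\norm{h_j}_{L_2}\le6s^{-1/2}.
\]
Hence $\norm f_{L_2}\le8s^{-1/2}$, and so $r(N_n^*)\lle s^{-1/2}$.

Finally, we apply Lemma~\ref{lem:useless} to the normalized constant vector. With probability at least $1/2$, the kernel of $G_k$ contains a function $1-v$ with $\norm v_\infty\le C_0\sqrt{k/m}\le s^{-1/2}$. This function lies in $F$ and has $L_2$-norm at least $1/2$. Therefore $\E[r(G_k)]\ge1/4$ and $\Delta_{\rm irr}(n,k)\gge\sqrt s$.
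\end{proof}

\begin{rem}
Theorem~\ref{thm:main} is sharp up to absolute constants for all $k\ge n$. Theorems~\ref{thm:euclid} and~\ref{thm:irr} determine exactly when the price is bounded, but leave logarithmic gaps when it is not. In particular, we do not know where $\Delta_2(n,n)$ lies between $n^{1/4}/\log n$ and $n^{1/4}$.
\end{rem}

\end{document}
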